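# The value of unclassified vectors in quadratic discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Introduction and overview

The best quadratic rule for $K$ normal classes in $d$ dimensions rests on about $d^2/2$ parameters per class, and needs a training set of that order. Chapter 7 of Hjort (1986) proposes to manage with far fewer labels, by updating the class descriptions with unclassified vectors. Its Section 7.4 leaves open how large the initial training set must be, and warns that a wrong model for one class may spoil the updating of the others.

Identifiability does not settle the first question. If the mixture density were known exactly, labels would be needed only to name its components (Castelli and Cover, 1995). But recovering the components can take a sample size exponential in $K$ (Moitra and Valiant, 2010). Even estimating the mixture density is beyond efficient statistical query algorithms (Diakonikolas, Kane and Stewart, 2017), and beyond all efficient algorithms under lattice assumptions (Bruna, Regev, Song and Tang, 2021).

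This paper shows that, with $n$ labelled vectors per class and $M$ unclassified ones, the minimax excess error rate is

$$\psi=\min\Big\{1,\ \frac d{\sqrt n},\ \sqrt{\frac dn}+\Big(\frac{d^2}M\Big)^{1/4}\Big\},$$

up to powers of $K$ and logarithms, for all $M$ below a limit exponential in $K$. The rate is attained in time polynomial in all the parameters. Nothing is assumed about the separation of the classes or the conditioning of their covariance matrices. Thus unclassified vectors bring the training requirement down from order $d^2$ to order $d$ per class, and no further. The gain can be lost through a very small departure from normality in one class.

Section 1 states the results. Sections 2, 3 and 4 build the procedure, and Section 5 gives the lower bounds. Earlier work is discussed in Section 6.

## 1. The problem and the results

The class densities are $f_k=N_d(\mu_k,\Sigma_k)$, $k=1,\dots,K$, with $K\ge2$ and with unknown means and positive definite covariance matrices. The prior probabilities $\pi_k\ge0$ are known. We observe $n$ training vectors from each class and $M$ unclassified vectors from $\sum\pi_kf_k$, all independent.

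Let $R(\widehat C)$ be the error rate of a rule $\widehat C$ built from these data, and $R_0$ that of the Bayes rule. The minimax excess error rate is

$$r^*=\sup_\pi\ \inf_{\widehat C}\ \sup_{\mu_k,\Sigma_k}E\{R(\widehat C)-R_0\}.$$

Write $\mathrm{TV}(f,g)=\frac12\int|f-g|$. The letters $c$ and $C$ stand for positive absolute constants.

**Theorem 1:** *Let $0<\varepsilon\le\frac12$ and $\ell=\log(Kd/\varepsilon)$, and suppose that*

$$n\ge CK^3\ell^3\,d/\varepsilon^2,\qquad M\ge CK^5\ell^3\,d^2/\varepsilon^4. \tag{1.1}$$

*The procedure of Sections 2–4 then gives normal densities $\tilde f_k$ such that*

$$\sum_k\pi_k\,\mathrm{TV}(f_k,\tilde f_k)\le\varepsilon \tag{1.2}$$

*with probability at least $1-\varepsilon$. The quadratic rule based on them has expected excess error rate at most $3\varepsilon$. The number of arithmetic operations and symmetric eigendecompositions used is polynomial in $K$, $d$ and $1/\varepsilon$.*

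**Theorem 2:** *For all $d$, $K$, $n$ and $M$,*

$$r^*\ge c\min\{1,\ d/\sqrt n,\ (d^2/M)^{1/4}\}, \tag{1.3}$$

$$r^*\ge cK^{-4}\min\{1,\ \sqrt{d/n},\ (d/M)^{1/(2K)}\}. \tag{1.4}$$

**Corollary:** *If $M\le d(2+n/d)^K$, in particular if $M\le2^K$, then*

$$cK^{-4}\,\psi\ \le\ r^*\ \le\ C\{K\log(Kdn)\}^{3/2}\,\psi .$$

**Remark 1.** There are three regimes. While $M\le n^2/d^2$ the unclassified vectors do not improve on the supervised rate $d/\sqrt n$. From there up to $M=n^2$ they decide the rate alone. At $M=n^2$ they are worth a $d$-fold enlargement of the training set, and more of them do not help within the range of the Corollary.

The last theorem concerns Hjort's warning.

**Theorem 3:** *Let $K=2$, $\pi_1=\pi_2=\frac12$, and $\sigma=c\min\{d/\sqrt n,\ 1/\log(M+2)\}$. For every procedure there are a normal $f_1$, and an $f_2$ within total variation distance $3\sigma^2$ of a normal density, for which the expected excess error rate is at least $\sigma/16$.*

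So a departure from normality of the order of the *square* of the supervised rate cancels the gain, unless $M$ is exponential in $\sqrt n/d$.

## 2. Screening the unclassified vectors

### 2.A Conventions and initial estimates

The operator norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Four standard inequalities will be used; see Vershynin (2018) for the first three and Tropp (2012) for the last. In each, $s\ge1$.

(i) A standard normal $g$ in $\mathbb R^r$ has $\Pr\{\,||g|-\sqrt r|>s\}\le2e^{-cs^2}$.

(ii) For $m\ge C(d+s)$ observations from $N_d(0,I)$, the sample mean and sample covariance matrix are within $C\sqrt{(d+s)/m}$ of $0$ and $I$, in Euclidean and operator norm, with probability at least $1-Ce^{-s}$.

(iii) If $y$ is normal with $\|Eyy'\|\le3$, and $\|B\|_F\le1$, then the average of $m$ independent copies of $y'By$ is within $C(\sqrt{s/m}+s/m)$ of its mean, with probability at least $1-2e^{-s}$.

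(iv) Independent centred symmetric $D\times D$ matrices with $\|H_i\|\le b$ and $\|\sum EH_i^2\|\le v$ have $\|\sum H_i\|\le C(\sqrt{vs}+bs)$, with probability at least $1-2De^{-s}$.

Set $\kappa=1/(36\sqrt K)$ and

$$\tau=\frac{c_1\varepsilon}K,\qquad M=\Big\lceil\frac{C_2K\ell^3d^2}{\tau^4}\Big\rceil,\qquad r=\lceil C_3K^2\ell\rceil,\qquad \eta=\frac{c_4\varepsilon}{K^{3/2}\ell}. \tag{2.1}$$

The constants are fixed in this order, with $\eta\le\tau\le1/(30K)$. Data beyond the amounts in (1.1) and (2.1) are discarded.

An event is called *very likely* if it fails with probability at most $e^{-a\ell}$, for a large constant $a$. The number of such events below is at most $M$ times a fixed power of $Kd/\varepsilon$, so for large $a$ they all hold together with probability at least $1-\varepsilon$. There is no circularity, since $C_2$ need only be polynomial in $a$, and $a$ only logarithmic in $C_2$.

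Compute sample means $\hat\mu_j$ and covariance matrices $\hat\Sigma_j$ from the first half of the training set. By (ii) and (1.1) it is very likely that, for every $j$,

$$(1-\eta)\hat\Sigma_j\preceq\Sigma_j\preceq(1+\eta)\hat\Sigma_j,\qquad|\hat\Sigma_j^{-1/2}(\mu_j-\hat\mu_j)|\le\eta. \tag{2.2}$$

We condition on this half and assume (2.2). The covariance estimates may still be wrong by $\eta\sqrt d$ in Frobenius norm, and it is this error that must be removed.

What follows is carried out once for each class as the target. We describe it for class 1, in affine coordinates where $\hat\mu_1=0$ and $\hat\Sigma_1=I$. The *compression* of a matrix $A$ to a subspace is $PAP$, where $P$ is the orthogonal projection on that subspace.

### 2.B The screening rule

Put $\lambda_i=(1+1/K)^i$. Start with $J=\{1\}$ and $U=\mathrm{span}(\hat\mu_1,\dots,\hat\mu_K)$, and repeat the following step for as long as possible. If some $j\notin J$ is such that the compression of $\hat\Sigma_j$ to $U^\perp$ has fewer than $r$ eigenvalues above $\lambda_{|J|}$, add the corresponding eigenvectors to $U$, and then add $j$ to $J$.

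At the end let $Y=U^\perp$, with projection $P$, and let $\lambda=\lambda_{|J|-1}<e$. Then $\dim U\le K(r+1)$, and:

- for $j\in J$, the compression $\hat S_j=P\hat\Sigma_jP$ has norm at most $\lambda$;
- for $j\notin J$, there is an $r$-dimensional $V_j\subset Y$ on which the compression of $\hat\Sigma_j$ is at least $(1+1/K)\lambda I$.

Put $t=1/(30K)$. An unclassified vector $x$ is *accepted* if, for every $j\notin J$, its projection on $V_j$ has length at most $(1+4t)\sqrt{r\lambda}$.

**Lemma 1:** *For $X$ from a class $j\in J$, let $y=PX$, $b_j=Ey$ and $q_j=Eyy'$. Then*

$$|b_j|\le2\eta,\qquad\|q_j-\hat S_j\|\le3\eta,\qquad\|q_j\|\le3. \tag{2.3}$$

*It is very likely that the accepted vectors are exactly those that come from classes in $J$.*

**Proof:** Since $\hat\mu_j\in U$, (2.2) gives $|b_j|=|P(\mu_j-\hat\mu_j)|\le\eta\sqrt\lambda$ and $\|P\Sigma_jP-\hat S_j\|\le\eta\lambda$. This proves (2.3).

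For a class in $J$, the projection of $X$ on any of the test spaces has length at most $\sqrt\lambda\,(\eta+\sqrt{1+\eta}\,|g|)$, with $g$ standard normal in $\mathbb R^r$. By (i) it is very likely that $|g|\le(1+t)\sqrt r$. The length is then at most $\{t+(1+t)^2\}\sqrt{r\lambda}\le(1+4t)\sqrt{r\lambda}$.

For a class $j\notin J$, the projection on $V_j$ has covariance matrix at least $(1-t)(1+30t)\lambda I$. Shifting a centred normal vector cannot increase the probability of a centred ball (Anderson, 1955). So by (i) the length is very likely at least $(1-t)^2\sqrt{1+30t}\,\sqrt{r\lambda}$. Since $t\le1/60$, the factor in front is at least $(1-2t)(1+12t)>1+4t$. ∎

No class is cut in two by the screening. The accepted vectors therefore still come from a normal mixture, whose components on $Y$ have bounded covariance matrices and almost zero means.

## 3. What the fourth moments reveal

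Let $\mathcal S(Y)$ be the space of symmetric matrices on $Y$, with inner product $\langle A,B\rangle=\mathrm{Tr}(AB)$. Write $A\otimes B$ for the operator $Z\mapsto\langle B,Z\rangle A$. A linear map $\Lambda$ on the self-adjoint operators of $\mathcal S(Y)$ is defined by

$$\Lambda(A\otimes B+B\otimes A):\ Z\mapsto AZB+BZA .$$

For a list $A=(A_j)$ of symmetric matrices put $[A]=\|\sum A_j^2\|^{1/2}$. This is the operator norm of the block row $(A_1,A_2,\dots)$. Hence it is a norm on lists, and $[A]^2\le\sum\|A_j\|^2\le\sum\|A_j\|_F^2$. Also

$$\Big\|\sum A_jZB_j\Big\|_F\le[A]\Big(\sum\|ZB_j\|_F^2\Big)^{1/2}\le[A][B]\,\|Z\|_F,$$

so that

$$\Big\|\Lambda\Big(\sum A_j\otimes B_j+B_j\otimes A_j\Big)\Big\|\le2[A][B]. \tag{3.1}$$

For each accepted $X_i$ put $y_i=PX_i$ and $Z_i=y_iy_i'$. The unclassified vectors enter the procedure only through

$$T=\frac1M\sum_{\text{accepted}}Z_i\otimes Z_i .$$

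From now on, sums over $j$ run over $J$.

**Lemma 2:** *It is very likely that there are $g_j\in\mathcal S(Y)$ such that, with $G=\sum g_j\otimes g_j$,*

$$\sum\|g_j-\sqrt{\pi_j}\,q_j\|_F^2\le\tau^2,\qquad\|T-G-2\Lambda(G)\|\le\tau^2. \tag{3.2}$$

**Proof:** By Lemma 1 we may study the sum over the vectors whose true class is in $J$. Let $Mw_j$ of them come from class $j$, and let $\bar q_j$ be the average of their $Z_i$, with $\bar q_j=q_j$ if there are none. The scalar case of (iv) shows that very likely $|\sqrt{w_j}-\sqrt{\pi_j}|\le C\sqrt{\ell/M}$.

Condition on the true classes, and put $g_j=\sqrt{w_j}\,\bar q_j$ and $h_j=\sqrt{w_j}\,q_j$. Applying (iii) to each of at most $d^2$ coordinates, we very likely have

$$\sum\|g_j-h_j\|_F^2\le CKd^2\ell^2/M. \tag{3.3}$$

Since $\|q_j\|_F^2\le9d$, the first half of (3.2) follows.

For a vector from class $j$ let $W_i=Z_i-q_j$. The usual decomposition into between and within sums of squares reads

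$$T=G+\frac1M\sum_iW_i\otimes W_i-\sum_j(g_j-h_j)\otimes(g_j-h_j). \tag{3.4}$$

If $y$ is $N(b,S)$ and $q=S+bb'$, then

$$\mathrm{Var}(y'By)=2\mathrm{Tr}(SBSB)+4b'BSBb=2\mathrm{Tr}(qBqB)-2(b'Bb)^2 .$$

Hence $\|E\,W_i\otimes W_i\|\le18$. The expectation of the middle term of (3.4) is within $32\eta^4\le\tau^2/2$ of $2\Lambda(\sum h_j\otimes h_j)$.

By (iii), $\Pr\{\|W_i\|_F>Cds\}\le2d^2e^{-s}$. Truncating the $W_i$ at norm $Cd\ell$ therefore very likely changes none of them, and moves the expectation by at most $\tau^2/10$. After truncation, (iv) applies with $b=Cd^2\ell^2$ and $v=CMd^2\ell^2$. So the middle term is very likely within $\tau^2/5$ of its expectation.

Finally, (3.1) gives

$$\Big\|\Lambda(G)-\Lambda\Big(\sum h_j\otimes h_j\Big)\Big\|\le[g-h][g+h]\le7[g-h].$$

By (3.3), twice this quantity and the last term of (3.4) together contribute at most $\tau^2/5$ when $C_2$ is large. ∎

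If $Y'\subset Y$, then compressing $\Lambda(A\otimes A)$ to $\mathcal S(Y')$ has the same effect as first compressing $A$ to $Y'$. So (2.3) and (3.2) survive compression to *any* subspace, including one chosen from the data. We keep the same letters for the compressed objects.

The operator $G$ has rank at most $K$, and its range nearly contains the matrices we seek. What we observe is $G+2\Lambda(G)$, where the second term may have full rank. The next section separates the two.

## 4. Updating the covariance matrices

### 4.A Removing the directions that stand out

The bound (3.1) is useful for matrices whose operator norm is much smaller than their Frobenius norm. This can be arranged at the cost of a few dimensions. The number lost depends only logarithmically on the accuracy $\rho$, which is what keeps $n$ proportional to $\varepsilon^{-2}$ up to logarithms.

**Lemma 3:** *Let at most $K$ matrices $B_j\in\mathcal S(Y)$ be given, with $\|B_j\|_F\le F$, and let $\rho>0$. One can compute a subspace $Y'\subset Y$, of codimension at most $\kappa^{-2}K\log(1+F^2/\rho^2)$, and a subspace of $\mathcal S(Y')$ with an orthonormal basis $(p_a)$ of at most $K$ elements, such that*

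$$[p]\le\sqrt2\,\kappa,\qquad[\Pi^\perp B]\le\sqrt2\,\kappa\rho. \tag{4.1}$$

*Here the $B_j$ are compressed to $Y'$, $\Pi$ is the projection on the span of the $p_a$, and $\Pi^\perp=I-\Pi$.*

**Proof:** Diagonalise the Gram matrix $\Gamma=(\langle B_i,B_j\rangle)$ as $O\,\mathrm{diag}(s_a^2)\,O'$. The matrices $\tilde B_a=\sum_jO_{ja}B_j$ are orthogonal, with norms $s_a$. Put

$$H=\sum_a\frac{\tilde B_a^2}{s_a^2+\rho^2}.$$

If $\|H\|>\kappa^2$, take a leading unit eigenvector $v$, compress all the $B_j$ to $v^\perp$, and start again.

Compression is an orthogonal projection in $\mathcal S(Y)$. The new Gram matrix is therefore $\Gamma-\Gamma_v$, where $\Gamma_v$ is the Gram matrix of the parts removed. The part removed from $\tilde B_a$ has Frobenius norm at least $|\tilde B_av|$, so

$$\mathrm{Tr}\{(\Gamma+\rho^2I)^{-1}\Gamma_v\}\ge v'Hv>\kappa^2 .$$

Since $\det(I-X)\le e^{-\mathrm{Tr}X}$ for $0\preceq X\preceq I$, each step multiplies $\det(I+\Gamma/\rho^2)$ by at most $e^{-\kappa^2}$. This determinant is at least 1, and by Hadamard's inequality it starts at no more than $(1+F^2/\rho^2)^K$. That bounds the number of steps.

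When $\|H\|\le\kappa^2$, take the $p_a$ to be the matrices $\tilde B_a/s_a$ with $s_a\ge\rho$. Then $\sum p_a^2\preceq2H$, and

$$\sum_j(\Pi^\perp B_j)^2=\sum_{s_a<\rho}\tilde B_a^2\preceq2\rho^2H. \qquad ∎$$

By the Cauchy–Schwarz inequality, (4.1) also gives

$$\|\Pi Z\|\le\sqrt2\,\kappa\|Z\|_F\quad\text{for all }Z. \tag{4.2}$$

### 4.B Recovering the between-class operator

For a self-adjoint operator $H$ on $\mathcal S(Y')$, let $\mathcal T H=H-\Pi^\perp H\Pi^\perp$.

**Lemma 4:** *Assume (3.2) and (4.1). The linear equation*

$$\hat G+2\Lambda(\mathcal T\hat G)=T \tag{4.3}$$

*has a unique self-adjoint solution, and $\|\hat G-G\|\le2\tau^2+4[\Pi^\perp g]^2$.*

**Proof:** We have $\mathcal TH=\sum_a(p_a\otimes X_a+X_a\otimes p_a)$, where $X_a=(I-\frac12\Pi)Hp_a$. Here $\|X_a\|_F\le\|H\|$, so $[X]\le\sqrt K\|H\|$. By (3.1),

$$\|2\Lambda(\mathcal TH)\|\le4\sqrt{2K}\,\kappa\|H\|\le\tfrac12\|H\| .$$

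Thus $I+2\Lambda\mathcal T$ has an inverse of norm at most 2. Moreover,

$$(I+2\Lambda\mathcal T)(\hat G-G)=\{T-G-2\Lambda(G)\}+2\Lambda\Big(\sum\Pi^\perp g_j\otimes\Pi^\perp g_j\Big).$$

Now use (3.2) and (3.1). ∎

### 4.C The iteration

We maintain a subspace of $Y$, matrices $A_j$ on it for $j\in J$, and a number $\rho$, such that

$$\|A_j-\hat S_j\|\le3\eta,\qquad\sum\pi_j\|A_j-q_j\|_F^2\le\rho^2. \tag{4.4}$$

Both conditions survive compression. By (2.3) they hold at the start, with $A_j=\hat S_j$ and $\rho=\sqrt d$. The following round is repeated while $\rho\ge100\sqrt K\,\tau$.

1. Apply Lemma 3 to $B_j=\sqrt{\pi_j}A_j$, and compress everything to $Y'$.
2. Solve (4.3). Let $\mathcal V$ be spanned by eigenvectors for the $K$ largest eigenvalues of $\hat G$, or be all of $\mathcal S(Y')$ if that has smaller dimension.
3. For each $j\in J$, average $yy'$ over a fresh batch of training vectors from class $j$, where $y$ is the projection on $Y'$. Project the average on $\mathcal V$, and call the result $A_j^*$.
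4. Obtain the new $A_j$ from $A_j^*$ by clipping the eigenvalues of $A_j^*-\hat S_j$ to $[-3\eta,3\eta]$. Halve $\rho$.

There are at most $C\ell$ rounds. Each batch has size $CK\ell/\tau^2$, so by (1.1) the second half of the training set suffices. The same batches serve for all target classes.

**Lemma 5:** *It is very likely that a round preserves (4.4).*

**Proof:** Put $D_j=\sqrt{\pi_j}(q_j-A_j)$. Then

$$\Pi^\perp g_j=\Pi^\perp B_j+D_j-\Pi D_j+\Pi^\perp(g_j-\sqrt{\pi_j}\,q_j).$$

Consider the norms $[\,\cdot\,]$ of the four lists on the right. The first is at most $\sqrt2\kappa\rho$, by (4.1). The second is at most $6\eta$, by (2.3) and (4.4). The third is at most $\sqrt2\kappa\rho$, by (4.2) and (4.4). The fourth is at most $\tau$, by (3.2). Hence $[\Pi^\perp g]\le3\kappa\rho+7\tau$, and Lemma 4 gives

$$\|\hat G-G\|\le\beta=(6\kappa\rho+15\tau)^2 .$$

As $G$ has rank at most $K$, the eigenvalues of $\hat G$ on $\mathcal V^\perp$ are at most $\beta$. The compression of $G$ to $\mathcal V^\perp$ is thus non-negative, with norm at most $2\beta$ and rank at most $K$. Taking its trace,

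$$\sum\mathrm{dist}(g_j,\mathcal V)^2\le2K\beta .$$

The fresh batch is independent of $Y'$ and $\mathcal V$. By (iii) it very likely estimates each coordinate of $q_j$ in $\mathcal V$ to within $\tau/\sqrt K$. Together with (3.2), this gives

$$\Big(\sum\pi_j\|A_j^*-q_j\|_F^2\Big)^{1/2}\le\sqrt{2K\beta}+2\tau\le9\sqrt K\,\kappa\rho+23\sqrt K\,\tau\le\rho/2 .$$

Step 4 is the Frobenius projection on the convex set $\{A:\|A-\hat S_j\|\le3\eta\}$. This set contains $q_j$, so the distance to $q_j$ does not increase. ∎

### 4.D Proof of Theorem 1

Let $Q$ be the projection on the final subspace, and $u$ the codimension of that subspace in $\mathbb R^d$. Lemma 3 is always used with $F=3\sqrt d$ and $\rho\ge\tau$, so each round removes at most $CK^2\ell$ dimensions. Hence

$$u\le K(r+1)+CK^2\ell^2\le CK^3\ell^2 .$$

The estimate for class 1 is $\tilde f_1=N_d(0,\tilde\Sigma_1)$, with $\tilde\Sigma_1=(I-Q)+A_1$. Put $\Delta=\Sigma_1-I$, so that $\|\Delta\|\le\eta$. Then

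$$\Sigma_1-\tilde\Sigma_1=(\Delta-Q\Delta Q)+(q_1-A_1)-b_1b_1' .$$

The first term has Frobenius norm at most $\eta\sqrt{2u}$. The second satisfies $\sqrt{\pi_1}\,\|q_1-A_1\|_F\le100\sqrt K\,\tau$, by (4.4).

For covariance matrices with eigenvalues in $[\frac12,\frac32]$, Pinsker's inequality and the formula for the Kullback–Leibler distance give

$$\mathrm{TV}\{N_d(\mu,\Sigma),N_d(\tilde\mu,\tilde\Sigma)\}\le C(|\mu-\tilde\mu|+\|\Sigma-\tilde\Sigma\|_F). \tag{4.5}$$

This applies, since $\|\tilde\Sigma_1-I\|\le3\eta$, and we have $|\mu_1|\le\eta$. Sum over the target classes, using $\sum\sqrt{\pi_k}\le\sqrt K$, to get

$$\sum_k\pi_k\mathrm{TV}(f_k,\tilde f_k)\le CK\tau+CK^{3/2}\ell\,\eta .$$

The first term is at most $\varepsilon/2$ for small $c_1$, and the second is then at most $\varepsilon/2$ for small $c_4$. This proves (1.2).

Under (1.2), replacing the $f_k$ by the $\tilde f_k$ changes the error rate of any rule by at most $\varepsilon$. The Bayes rule for the $\tilde f_k$ therefore has excess error rate at most $2\varepsilon$, and the exceptional event adds at most $\varepsilon$ to the expectation.

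All the steps are eigendecompositions, averages, or the solution of (4.3), which has at most $d^4$ unknowns. Their number is polynomial. ∎

**Remark 2.** The comparison of error rates works for any loss function with values in $[0,1]$. Theorem 1 thus also covers rules with a doubt option.

## 5. Limits to what can be gained

### 5.A A general bound

Let $\phi$ be the $N_d(0,I)$ density, and $\|\cdot\|_2$ the norm in $L^2(\phi)$. Let $\mathcal H$ consist either of the linear functions $v'x$, or of the centred quadratic forms $x'Bx-\mathrm{Tr}B$, and let $D$ be its dimension.

**Lemma 6:** *Suppose that to each unit vector $\theta\in\mathcal H$ there correspond class densities $f_k=\phi\,(1+\sigma\xi_k\theta+e_k)$, with fixed numbers $\sigma>0$ and $\xi_k$, where*

$$\sum\pi_k\xi_k^2\le1,\qquad\sum\pi_k\|e_k\|_2^2\le9\sigma^4,$$

$$\pi_1=\pi_2=\max\pi_k,\qquad\xi_1=-\xi_2>0 .$$

*Suppose that the Kullback–Leibler distance from the law of all the data to their law when every $f_k=\phi$ is at most $\mathcal I$. Then for every procedure there is a $\theta$ with*

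$$E\{R(\widehat C)-R_0\}\ge\sigma\{\pi_1\xi_1/4-\sqrt{2\mathcal I/D}-6\sigma\}. \tag{5.1}$$

**Proof:** A rule with decision regions $A_k$ has success probability within $3\sigma^2$ of

$$\sum\pi_k\int_{A_k}\phi+\sigma\langle\theta,a\rangle,\qquad a=\sum\pi_k\xi_k1_{A_k},$$

with the inner product taken in $L^2(\phi)$. The first sum is at most $\pi_1$, and $\|a\|_2\le1$.

A unit vector of $\mathcal H$ has $\int\theta^4\phi\le15$, so $\int|\theta|\phi\ge1/\sqrt{15}>1/4$ by Hölder's inequality. Choosing class 1 or 2 by the sign of $\theta(x)$ therefore succeeds with probability at least $\pi_1+\sigma\pi_1\xi_1/4-3\sigma^2$.

Now draw $\theta$ uniformly from the unit sphere, and let $a$ belong to the rule built from the data. If the data were independent of $\theta$, we should have $Ee^{s\langle\theta,a\rangle}\le e^{s^2/(2D)}$. The variational inequality for Kullback–Leibler distance then gives, under the actual law,

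$$sE\langle\theta,a\rangle\le\mathcal I+s^2/(2D)\quad\text{for all }s>0 .$$

Thus $E\langle\theta,a\rangle\le\sqrt{2\mathcal I/D}$, and (5.1) holds on average over $\theta$. ∎

Below, classes that are not needed get prior probability zero and density $\phi$. We use freely that the Kullback–Leibler distance from $f$ to $\phi$ is at most $\|f/\phi-1\|_2^2$.

### 5.B Hidden covariance differences: proof of (1.3)

Take $\theta=(x'Bx-\mathrm{Tr}B)/\sqrt2$ with $\|B\|_F=1$, so that $D=d(d+1)/2$. Let $\pi_1=\pi_2=\frac12$, and for $\sigma\le\frac12$ put

$$f_1=N_d(0,I+\sqrt2\,\sigma B),\qquad f_2=N_d(0,I-\sqrt2\,\sigma B). \tag{5.2}$$

The projections of $f_1/\phi$ and $f_2/\phi$ on $\mathcal H$ are $\pm\sigma\theta$. Also

$$\|f_k/\phi\|_2^2=\det(I-2\sigma^2B^2)^{-1/2}\le(1-2\sigma^2)^{-1/2}\le1+\sigma^2+4\sigma^4 .$$

Hence $\|e_k\|_2^2\le4\sigma^4$. The terms $\pm\sigma\theta$ cancel in the mixture, so we may take $\mathcal I=4n\sigma^2+4M\sigma^4$. With $\sigma=c\min\{1,d/\sqrt n,(d^2/M)^{1/4}\}$, the right side of (5.1) is at least $\sigma/16$. ∎

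### 5.C Hidden means: proof of (1.4)

Let $m$ be the largest even number not above $K$. Let $\xi_k$ and $\pi_k$ be the nodes and weights of the $m$-point Gauss–Hermite rule for $N(0,1)$. This rule is symmetric and exact up to degree $2m-1$. By the error formula for Gaussian quadrature, it never overestimates an even moment.

The nodes are the zeros of the Hermite polynomial of degree $m$. Its two highest and two lowest non-zero coefficients give

$$\sum\xi_k^2=m(m-1),\qquad\sum_{\xi_k>0}\xi_k^{-2}=m/2 .$$

So a symmetric pair of largest weight has $\pi_1\xi_1\ge m^{-3/2}$.

Take $\theta=v'x$ with $|v|=1$, so that $D=d$. For $\sigma\le\frac12$ let $f_k=N_d(\sigma\xi_kv,\ I-\sigma^2vv')$. With $H_i$ the orthonormal Hermite polynomials, Mehler's formula gives

$$\frac{f_k}\phi=\sum_{i\ge0}\sigma^iH_i(\xi_k)H_i(v'x),\qquad\sum_{i\ge0}2^{-i}H_i(\xi)^2=\frac2{\sqrt3}\,e^{\xi^2/3}.$$

The bound on even moments implies $\sum\pi_ke^{\xi_k^2/3}\le\sqrt3$. Consequently, for every $L$,

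$$\sum_{i\ge L}\sigma^{2i}\sum_k\pi_kH_i(\xi_k)^2\le2(2\sigma^2)^L. \tag{5.3}$$

With $L=2$ this verifies the condition on the $e_k$.

In the mixture, all terms with $1\le i<2m$ vanish. By Jensen's inequality and (5.3), an unclassified vector contributes at most $2(2\sigma^2)^{2m}$ to $\mathcal I$. A training vector from class $k$ contributes

$$\tfrac12\{\sigma^2\xi_k^2-\sigma^2-\log(1-\sigma^2)\}\le\tfrac12\sigma^2(\xi_k^2+1).$$

We may therefore take $\mathcal I=\frac12nm^2\sigma^2+2M(2\sigma^2)^{2m}$. With

$$\sigma=c\min\{m^{-3/2},\ m^{-5/2}\sqrt{d/n},\ (d/M)^{1/(4m)}\},$$

the right side of (5.1) is at least $\sigma m^{-3/2}/8$. Since $K/2\le m\le K$, this proves (1.4), and with it Theorem 2. ∎

### 5.D When one class is not quite normal: proof of Theorem 3

Keep $f_1$ from (5.2). Put $L=f_1/\phi$, and let $f_2=\phi\,(2-L)_+/z$, where $z=1+\int(L-2)_+\phi$ is the normalising constant.

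Let $\delta_i$ be the eigenvalues of $\sqrt2\sigma B$, and take $p=1/(3\sigma)\ge2$. Using $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$, we find

$$\int L^p\phi=\prod_i(1+\delta_i)^{(1-p)/2}\{1-(p-1)\delta_i\}^{-1/2}\le e^{p^2\sigma^2}=e^{1/9}.$$

Hence $\|(L-2)_+\|_2^2\le2^{2-p}e^{1/9}\le5\cdot2^{-p}$. The mixture $f=(f_1+f_2)/2$ satisfies

$$2(f/\phi-1)=(L-2)_+-(1-1/z)(2-L)_+ ,$$

so $\|f/\phi-1\|_2^2\le C2^{-p}$.

It follows that $e_2=-e_1+2(f/\phi-1)$ has norm at most $3\sigma^2$ when $c$ is small. In particular, $f_2$ is within total variation distance $3\sigma^2$ of the second density in (5.2). Lemma 6 applies with $\mathcal I=Cn\sigma^2+CM2^{-1/(3\sigma)}$. For the stated $\sigma$ it gives the bound $\sigma/16$. ∎

### 5.E Proof of the Corollary

The condition on $M$ gives $(d/M)^{1/(2K)}\ge\min\{1,\sqrt{d/n}\}/\sqrt3$. The lower bound then follows from the larger of (1.3) and (1.4).

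For the upper bound, (4.5) shows that the ordinary plug-in rule has expected excess error rate at most $Cd/\sqrt n$. Next put

$$\varepsilon=C\{K\log(Kdn)\}^{3/2}\{\sqrt{d/n}+(d^2/M)^{1/4}\}.$$

If $\varepsilon\le\frac12$, then $\ell\le\log(Kdn)$ and (1.1) holds, so Theorem 1 gives $r^*\le3\varepsilon$. Otherwise use $r^*\le1$. ∎

## 6. Concluding remarks

O'Neill (1978) computed the efficiency of unclassified observations for the linear rule in fixed dimension. The high-dimensional results of Lelarge and Miolane (2019), Ţifrea, Yüce, Sanyal and Yang (2023), and Azar and Nadler (2024) concern two classes with a known spherical covariance matrix. Cozman, Cohen and Cirelo (2003) showed that unclassified data can do harm under a wrong model. The supervised cost $d^2/\varepsilon^2$ of estimating a normal density is known; see Ashtiani et al. (2020). The reduction from $d^2$ to $d$ labels for arbitrary normal classes in polynomial time, and the rate $\psi$, appear to be new.

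The closest algorithms work without labels. Step 2 of the iteration is the projection idea of Vempala and Wang (2004), applied to $yy'$. The obstacle presented by $\Lambda(G)$ is well known. Ge, Huang and Kakade (2015) overcome it for randomly perturbed parameters. Anderson, Bafna, Buhai, Kothari and Steurer (2024) cluster well separated classes with zero means, at a cost polynomial in $d$ but growing very rapidly with $1/\min\pi_k$. Here the training set supplies the operator norm accuracy (2.2), and that removes the need for such restrictions.

Several tools are borrowed. Lemma 3 is in the spirit of the regularity decompositions of De and Servedio (2014). Lemma 4 uses the tangent space argument of Chandrasekaran, Sanghavi, Parrilo and Willsky (2011). The construction in 5.C is that of Diakonikolas, Kane and Stewart (2017), taken with overlapping components, and its closeness to $\phi$ goes back to Wu and Verdú (2010). The last step in Lemma 6 follows Russo and Zou (2016).

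Three matters remain open. The powers of $K$ in the upper and lower bounds do not agree. The rate for $M>d(2+n/d)^K$ is not determined. Finally, the procedure given here uses moments, and we do not know whether Hjort's EM equations, started from the training estimates, can manage with equally few labels.
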